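# A Short Proof for Online Budgeted Maximum Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Online Budgeted Maximum Coverage (OBMC), sets with costs arrive one at a time. An algorithm must hold a collection that fits a budget and covers as much weight as possible, and it may drop sets but never recover them. Rawitz and Rosén proved that if every set costs at most a fraction $r<1$ of the budget, then a deterministic algorithm is $\frac{4}{1-r}$-competitive.

We prove this theorem, with the smaller ratio $2+\frac{2}{1-r}$, in two short lemmas. The algorithm consists of a first-in-first-out queue and one counter, and adapts a threshold rule from linear-time submodular maximization. The proof needs no fractional solution, sorting, rounding or induction. Independently, we give a short proof of the ratio $\frac{4}{1-r}$ for the original algorithm of Rawitz and Rosén, with ties broken by arrival time.

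**Keywords:** budgeted coverage, online algorithms, preemption, competitive analysis, submodular maximization

## 1 Introduction

An instance of Budgeted Maximum Coverage consists of weighted elements, sets with costs, and a budget. One looks for an affordable collection of sets whose union is as heavy as possible. In the online version, OBMC, each set must be accepted or rejected when it arrives. An accepted set may be dropped later, and both rejecting and dropping are final.

Let $r$ be the largest fraction of the budget taken by one set. The main theorem of Rawitz and Rosén [9, Theorem 3.9] gives a deterministic $\frac{4}{1-r}$-competitive algorithm for $r<1$. Their algorithm maintains a fractional cover sorted by efficiency. The analysis moves two kinds of money between elements, bounds each kind by induction, and then rounds the fractional cover. This paper shows that none of these steps is needed for the theorem.

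### 1.1 Our Contributions

Our main result is a short proof that, for $r<1$, OBMC has a deterministic algorithm with competitive ratio
$$2+\frac{2}{1-r}\;=\;\frac{4-2r}{1-r}\;\le\;\frac{4}{1-r}.$$
The algorithm does not need to know $r$, and it stores only its current solution and one number. Section 2 contains the whole proof.

Theorem 3.9 of [9] is stated for a particular algorithm, 2-greedy. To cover that statement as well, Section 3 proves it directly, with ties broken by arrival time. A telescoping sum replaces the charging scheme. Sections 2 and 3 are independent, and neither uses any result from the literature.

Section 4 gives two consequences of the proof in Section 2. The first is a randomized algorithm that is 7-competitive against an oblivious adversary for all $r\le1$; the ratio in [9] is 8. The second is a deterministic ratio of $(1+1/\sqrt{1-r})^2$ for $r<1$, valid for every normalized monotone submodular objective given by a value oracle.

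### 1.2 Related Work

Offline, the problem can be approximated within $\frac{e}{e-1}$, as shown by Khuller, Moss and Naor [5]. For equal costs, Saha and Getoor [10] gave a 4-competitive online algorithm. The same ratio holds for monotone submodular objectives [1, 2], and Chan et al. [3] improved it. For general costs, Chan, Jiang, Tang and Wu [4] treated submodular objectives under vector packing constraints by rounding a continuous fractional process. For a single budget and known $r$, their ratio is $O(1/(1-r)^2)$. We know of no proof of the bound $\frac{4}{1-r}$ other than the one in [9].

The source of our argument is work on linear-time submodular maximization. Kuhnle [6], for a cardinality constraint, and Li, Feldman, Kazemi and Karbasi [7, Section 3.1], for a knapsack constraint, accept an item if its marginal value per fraction of the budget is at least the value of the items accepted so far. They show that the accepted items are worth at least half of the optimum, and that the most recent ones carry a constant fraction of this value. **The threshold rule and this two-step plan are theirs**, and Lemmas 2.1 and 2.2 are adaptations of those two steps. Pham, Tran, Ha and Thai [8] use the same rule for non-monotone objectives, and at the end compare the longest affordable suffix of the accepted items with the best single item.

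These three papers evaluate marginal values against an infeasible set of past items, and do not claim a guarantee in the preemptive online model. We add two observations. First, the longest affordable suffix is itself a legal online solution, and it leaves at most $r$ of the budget unused once anything has been dropped. Second, the past items can be forgotten: it suffices to measure gains against the current solution and to remember their sum.

Recording a marginal gain at arrival time goes back at least to Chakrabarti and Kale [2]. Section 3 uses the standard device of comparing both the algorithm and the optimum with everything that was ever accepted; see, e.g., [3, 4].

### 1.3 The Model

Every element $u$ has a weight $w(u)\ge0$. Sets $S_1,\dots,S_m$ arrive in this order, with costs $0<c(S_i)\le1$. The budget is 1, and $r\triangleq\max_i c(S_i)$. We assume $r<1$, except in Corollary 4.1.

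For a collection $\mathcal C$, we write $c(\mathcal C)$ for its total cost and $w(\mathcal C)$ for the weight of its union. After every step the algorithm holds a collection of cost at most 1, chosen from its previous collection and the new set. Let ALG be its final collection, and let OPT be a collection of maximum weight among those of cost at most 1. The algorithm is *$\gamma$-competitive* if $w(\mathrm{OPT})\le\gamma\, w(\mathrm{ALG})$ on every input. A subscript $i$ on a variable of an algorithm denotes its value after $S_i$ has been processed.

## 2 $\left(2+\frac{2}{1-r}\right)$-competitive Algorithm

### 2.1 The Algorithm

The solution is a queue $Q$, initially empty. The algorithm also keeps a counter $V$, initially 0.

> **Algorithm Queue**, on the arrival of $S_i$:
>
> 1. Let the *gain* $g_i$ be the weight of the elements of $S_i$ that $Q$ does not cover.
> 2. If $g_i<c(S_i)\,V$, reject $S_i$.
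> 3. Otherwise accept $S_i$: append it to $Q$, add $g_i$ to $V$, and drop the oldest set of $Q$ for as long as $c(Q)>1$.

This is a legal online algorithm. The counter $V$ is the total gain of all sets ever accepted, including those since dropped, so it never decreases.

### 2.2 Competitive Analysis

We first bound the optimum by the counter, and then the counter by the queue.

**Lemma 2.1.** $w(\mathrm{OPT})\le 2V_m$.

*Proof.* Given an element covered by OPT, take the first set $S_i$ that contains it and is either accepted or in OPT. No earlier accepted set contains the element, so it is counted in $g_i$. A rejected set has $g_i<c(S_i)V_m$. Hence
$$w(\mathrm{OPT})\;\le\sum_{S_i\text{ accepted}}g_i\;+\sum_{S_i\in\mathrm{OPT}\text{ rejected}}g_i\;\le\;V_m+c(\mathrm{OPT})\,V_m\;\le\;2V_m.\qquad\square$$

Let $S_t$ be the last set dropped, with $t=0$ if no set is dropped. Then ALG consists exactly of the accepted sets with index greater than $t$, and their gains sum to $V_m-V_t$.

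**Lemma 2.2.** $w(\mathrm{ALG})\ge V_m-V_t\ge(1-r)V_t$.

*Proof.* No element is counted in the gains of two sets of ALG, because the earlier set was in the queue when the later one arrived. This gives the first inequality.

Each $S_i\in\mathrm{ALG}$ has $g_i\ge c(S_i)V_{i-1}\ge c(S_i)V_t$, so $V_m-V_t\ge c(\mathrm{ALG})\,V_t$. If $t=0$, then $V_t=0$. Otherwise, when $S_t$ was dropped the queue cost more than 1 and all its other sets belong to ALG. Thus $c(\mathrm{ALG})>1-c(S_t)\ge1-r$. $\square$

**Theorem 2.3.** *For $r<1$, Algorithm Queue is $\left(2+\frac{2}{1-r}\right)$-competitive, and hence $\frac{4}{1-r}$-competitive.*

*Proof.* By the two lemmas,
$$w(\mathrm{OPT})\;\le\;2(V_m-V_t)+2V_t\;\le\;\Big(2+\frac{2}{1-r}\Big)\,w(\mathrm{ALG}).\qquad\square$$

## 3 The $\frac{4}{1-r}$-competitive Algorithm of Rawitz and Rosén

This section is not needed for Theorem 2.3. It shows that the original algorithm also has a short analysis.

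### 3.1 The Algorithm

Algorithm 2-greedy [9] stores a fraction $x(S)\in[0,1]$ for each set and a coverage $z(u,S)\ge0$ for each $u\in S$. All of these start at 0, and $z(u,S)=0$ for $u\notin S$. Put $\hat z(u)\triangleq\sum_S z(u,S)$ and $W\triangleq\sum_u w(u)\hat z(u)$.

> **Algorithm 2-greedy**, on the arrival of $S_i$:
>
> 1. Define its *efficiency* $\rho_i\triangleq\frac{1}{c(S_i)}\sum_{u\in S_i}w(u)(1-\hat z(u))$. If $\rho_i\le2W$, reject $S_i$ and stop.
> 2. Set $x(S_i)=1$, and set $z(u,S_i)=1-\hat z(u)$ for $u\in S_i$.
> 3. Lay the sets with $x(S)>0$ end to end, starting at 0, as intervals of length $x(S)c(S)$ in non-increasing order of efficiency.
> 4. Cut at the point 1: multiply each $x(S)$ and $z(\cdot,S)$ by the fraction of the interval of $S$ that lies in $[0,1]$.
>
> The solution consists of the sets with $x(S)=1$.

Ties in Step 3 are broken by arrival time. The pseudocode in [9] leaves ties open, but a consistent rule is implicit in its claim that at most one set is fractional.

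The solution always costs at most 1, and $\hat z(u)\le1$ always holds. The variables of a set never increase after the step in which it arrives. Since Step 4 scales $x$ and $z$ together, the contribution $\sum_u w(u)z(u,S_j)$ of $S_j$ to $W$ is always $\rho_j$ times the length of its interval. So $W$ is the area under a non-increasing step function on $[0,1]$, namely the efficiency of the set at each point, or 0 if there is none. In particular,
$$\text{for every } s\in[0,1],\text{ the area over }[0,s]\text{ is at least }sW.\tag{1}$$

### 3.2 Competitive Analysis

Let $y(u)\triangleq\sum_i z_i(u,S_i)$ be the total coverage that $u$ ever receives, and write $a^+$ for $\max\{a,0\}$.

**Lemma 3.1.** *$W$ never decreases, and $\sum_u w(u)y(u)\le2W_m$.*

*Proof.* Let $G_i=\sum_u w(u)z_i(u,S_i)$. Suppose that $S_i$ passes Step 1 and has length $s$ after the cut. Then $G_i=s\rho_i\ge2sW_{i-1}$. The old sets keep the part that previously lay in $[0,1-s]$, so by (1),
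$$W_i\;\ge\;(1-s)W_{i-1}+G_i\;\ge\;W_{i-1}+G_i/2 .$$
If $S_i$ is rejected, then $W_i=W_{i-1}$ and $G_i=0$. Sum over $i$. $\square$

**Lemma 3.2.** *For every $i$, $\sum_{u\in S_i}w(u)(1-y(u))^+\le2c(S_i)W_m$.*

*Proof.* We have $y(u)\ge\hat z_{i-1}(u)+z_i(u,S_i)$. If $x_i(S_i)=1$, this gives $y\ge1$ on $S_i$, and the sum is 0. Otherwise the sum is at most $c(S_i)\rho_i$, and $S_i$ was either rejected or cut on arrival. If it was rejected, then $\rho_i\le2W_{i-1}$. If it was cut, then $[0,1]$ is filled by sets of efficiency at least $\rho_i$, so $\rho_i\le W_i$. In both cases $\rho_i\le 2W_m$. $\square$

**Lemma 3.3.** $w(\mathrm{ALG})\ge(1-r)W_m$.

*Proof.* A set becomes fractional, meaning $0<x(S)<1$, only by being cut at the point 1. While it ends at that point, its efficiency is at most $W$. So the next set to pass Step 1 is placed before it, and it is either removed or cut at 1 again. Hence a fractional set always ends at 1, and its interval lies within $[1-r,1]$.

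By (1), the sets with $x(S)=1$ therefore contribute at least $(1-r)W_m$ to $W_m$. Since $\hat z\le1$, they contribute at most $w(\mathrm{ALG})$. $\square$

**Theorem 3.4.** *For $r<1$, Algorithm 2-greedy with ties broken by arrival time is $\frac{4}{1-r}$-competitive.*

*Proof.* Since $1\le y(u)+(1-y(u))^+$ and $c(\mathrm{OPT})\le1$, the three lemmas give
$$w(\mathrm{OPT})\le\sum_u w(u)y(u)+\sum_{S_i\in\mathrm{OPT}}\ \sum_{u\in S_i}w(u)(1-y(u))^+\le4W_m\le\frac{4}{1-r}\,w(\mathrm{ALG}).\qquad\square$$

## 4 Extensions

### 4.1 7-competitive Randomized Algorithm

We use the random choice of [9, Section 4], with Queue in place of 2-greedy.

**Corollary 4.1.** *For $r\le1$, OBMC has a randomized algorithm with $w(\mathrm{OPT})\le7\,\mathbb E[w(\mathrm{ALG})]$ on every fixed input.*

*Proof.* With probability $2/7$, always hold the heaviest set seen so far. With probability $5/7$, run Queue on the sets of cost at most $1/3$, where its ratio is at most 5. Split OPT into the sets $\mathcal L$ of cost more than $1/3$ and the remaining sets $\mathcal M$. Since $|\mathcal L|\le2$,
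$$\mathbb E[w(\mathrm{ALG})]\;\ge\;\frac27\cdot\frac{w(\mathcal L)}{2}+\frac57\cdot\frac{w(\mathcal M)}{5}\;\ge\;\frac{w(\mathrm{OPT})}{7}.\qquad\square$$

### 4.2 Submodular Objectives

Replace $w$ by a monotone submodular function $f$ on collections of items, with $f(\emptyset)=0$. The algorithm may query $f$ on any collection of items that have arrived. Write $f(S\mid X)\triangleq f(X\cup\{S\})-f(X)$.

Modify Queue in two places. The gain is now $g_i=f(S_i\mid Q_{i-1})$, and $S_i$ is rejected if $g_i<\alpha_i\,c(S_i)V_{i-1}$, where
$$\alpha_i\triangleq\Big(1-\max_{j\le i}c(S_j)\Big)^{-1/2}.$$
A constant multiplier in the threshold appears in [6, 8]. Letting it grow with the largest cost seen so far avoids any need to know $r$.

**Theorem 4.2.** *For $r<1$ and $f$ as above, the modified algorithm is $\left(1+1/\sqrt{1-r}\right)^2$-competitive.*

*Proof.* The $\alpha_i$ are non-decreasing, and $\alpha\triangleq\alpha_m=1/\sqrt{1-r}$. Every collection $X$ satisfies
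$$f(X)=\sum_{S_i\in X}f\big(S_i\mid X\cap\{S_1,\dots,S_{i-1}\}\big).$$

First let $X$ consist of OPT and all accepted items. Each conditioning set contains $Q_{i-1}$, so each term is at most $g_i$. As in Lemma 2.1, $f(\mathrm{OPT})\le f(X)\le(1+\alpha)V_m$.

Next let $X=\mathrm{ALG}$, and define $t$ as in Section 2. Each conditioning set is contained in $Q_{i-1}$, so each term is at least $g_i$. Hence $f(\mathrm{ALG})\ge V_m-V_t$.

If $t>0$, then as in Lemma 2.2 we have $c(\mathrm{ALG})>1-c(S_t)\ge\alpha_t^{-2}$, and so
$$V_m-V_t\;\ge\;\alpha_t\,c(\mathrm{ALG})\,V_t\;\ge\;V_t/\alpha .$$
If $t=0$, then $V_t=0$. In both cases $V_m\le(1+\alpha)(V_m-V_t)\le(1+\alpha)f(\mathrm{ALG})$. Therefore $f(\mathrm{OPT})\le(1+\alpha)^2f(\mathrm{ALG})$. $\square$

This ratio is at most that of Theorem 2.3, and it equals $\frac{1+o(1)}{1-r}$ as $r\to1$. Every deterministic algorithm has ratio $\Omega(\frac1{1-r})$, already for coverage [9, Theorem 2.2].

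## 5 Conclusion

For $r<1$, the bound $\frac{4}{1-r}$ for OBMC follows from two facts about a queue and a counter. The counter is at least half of the optimum, and the sets accepted since the last dropped set account for at least a $\frac{1-r}{2-r}$ fraction of the counter. The same reasoning handles monotone submodular objectives, an extension suggested in [9]. We have not determined the optimal deterministic ratio as a function of $r$, or the optimal randomized ratio.

## References

[1] N. Buchbinder, M. Feldman, and R. Schwartz. Online submodular maximization with preemption. *ACM Transactions on Algorithms*, 15(3):30:1–30:31, 2019.

[2] A. Chakrabarti and S. Kale. Submodular maximization meets streaming: Matchings, matroids, and more. In *IPCO*, pages 210–221, 2014.

[3] T-H. H. Chan, Z. Huang, S. H.-C. Jiang, N. Kang, and Z. G. Tang. Online submodular maximization with free disposal: Randomization beats 1/4 for partition matroids. In *SODA*, 2017. arXiv:1610.07770.

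[4] T-H. H. Chan, S. H.-C. Jiang, Z. G. Tang, and X. Wu. Online submodular maximization problem with vector packing constraint. In *ESA*, 2017. arXiv:1706.06922.

[5] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters*, 70(1):39–45, 1999.

[6] A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. In *AISTATS*, 2021. arXiv:2009.04979.

[7] W. Li, M. Feldman, E. Kazemi, and A. Karbasi. Submodular maximization in clean linear time. In *NeurIPS*, 2022. arXiv:2006.09327.

[8] C. V. Pham, T. D. Tran, D. T. K. Ha, and M. T. Thai. Linear query approximation algorithms for non-monotone submodular maximization under knapsack constraint. In *IJCAI*, 2023. arXiv:2305.10292.

[9] D. Rawitz and A. Rosén. Online budgeted maximum coverage. *Algorithmica*, 83, 2021. Preliminary version in *ESA*, LIPIcs 57, pages 73:1–73:17, 2016. Theorem numbers refer to the full version.

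[10] B. Saha and L. Getoor. On maximum coverage in the streaming model & application to multi-topic blog-watch. In *SIAM International Conference on Data Mining*, pages 697–708, 2009.
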